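# How Many Complex Linear Combinations Can ℓ₁ Minimization Recover?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Choose $m$ atoms at random from a dictionary of $N$ pairwise nonparallel unit vectors spanning $\mathbb C^d$, and give their coefficients independent uniform phases. This note asks how often ℓ₁ minimization can recover the combination when the dictionary is arbitrary. For fixed $m\le d$ and $N\to\infty$, the success probability can be kept away from zero if and only if $m\le 2d/3$. For real dictionaries and real signs, the threshold is $d/2$. For every $N$, the recovery probabilities of the supports of size $m$ sum to at least $\binom dm$, and they sum to exactly one when $m=d$. If the dual certificate must be bounded by $\rho<1$ off the support, the sum is at most $\binom dm(1-\rho)^{-(d-m)}$, and this exponent is sharp when $N$ is unrestricted.**

***Index Terms*— Basis Pursuit, dual certificates, random phases, redundant dictionaries, Upper Bound Theorem.**

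## I. Introduction

We work in $\mathbb C^d$ with $d\ge2$. By a *dictionary* we mean a spanning family of $N$ unit vectors $\varphi_\omega$, $\omega\in\Omega$, no two of which are parallel. These vectors are the *atoms*, and $\Phi$ is the matrix that has them as columns. Given a signal $s$, Basis Pursuit [1] solves

$$\min_{b\in\mathbb C^\Omega}\ \|b\|_1\qquad\text{subject to}\qquad \Phi b=s. \tag{P$_1$}$$

A coefficient vector $b$ is *recovered* when it is the only solution for $s=\Phi b$.

Fuchs [2] gave a sufficient condition for recovery in the real case, and Tropp [3] extended it to the complex case. The condition depends on the support of $b$ and on its signs. In the complex case, the signs on a support of size $m$ fill a torus, and some portion of that torus is recovered. We ask how large these portions can be in total, over all supports of size $m$, when nothing is assumed about the dictionary.

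The real version of this question belongs to polytope theory. Recovered sign patterns correspond to faces of the convex hull of the vectors $\pm\varphi_\omega$ [4], and McMullen's Upper Bound Theorem [5] limits their number to $O(N^{\lfloor d/2\rfloor})$. As $N$ grows, a fixed fraction of them can therefore be recovered only if $m\le d/2$. Orthogonal sums of planar dictionaries attain this threshold. See [6] for finer estimates.

The complex ℓ₁ ball is not a polytope. Fixing the phases and applying McMullen's theorem in $\mathbb R^{2d}$ gives $O(N^d)$, which excludes nothing. Existing results for random phases concern particular classes of dictionaries. They cover incoherent dictionaries [7], [8], Gaussian ones [9], and, most recently, dictionaries whose row-space projection is well spread [10]. The standard dimension bound for arbitrary dictionaries [11, Ch. 11] assumes that every $m$-sparse vector is recovered.

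This note shows that the complex threshold is $2d/3$. It also proves bounds that hold at every dictionary size. I know of no earlier treatment of the question.

## II. The Fuchs–Tropp Condition with Random Phases

Write $\langle u,v\rangle=v^*u$, and abbreviate $h(\omega)=\langle h,\varphi_\omega\rangle$. The unit circle is denoted by $\mathbb T$, and every torus carries its uniform probability measure.

*Definition 1:* Let $\Lambda\subset\Omega$ and $\sigma\in\mathbb T^\Lambda$. A *certificate* for $(\Lambda,\sigma)$ is a vector $h\in\mathbb C^d$ such that

1) $h(\lambda)=\sigma_\lambda$ for $\lambda\in\Lambda$, and
2) $|h(\omega)|<1$ for $\omega\notin\Lambda$.

Let $p(\Lambda)$ be the measure of the set of $\sigma$ that have a certificate, and put

$$f_m=\sum_{|\Lambda|=m}p(\Lambda),\qquad P_m=f_m\Big/\binom Nm .$$

*Theorem 2 (Fuchs [2], Tropp [3]):* Suppose that $b$ has support $\Lambda$, that the atoms in $\Lambda$ are linearly independent, and that $(\Lambda,\operatorname{sgn}b)$ has a certificate. Then $b$ is recovered.

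The statement in [3] takes $b$ to be a sparsest representation, but this conclusion needs only independence. Any competitor $b'$ satisfies $\|b'\|_1\ge\operatorname{Re}\langle b',\Phi^*h\rangle=\|b\|_1$, and equality forces its support into $\Lambda$.

Over $\mathbb C$, the converse is false [11, Sec. 4.4]. It does hold for almost all phases.

*Lemma 3:* Fix $\Lambda$. For almost every $\sigma\in\mathbb T^\Lambda$, a vector with support $\Lambda$ and signs $\sigma$ is recovered if and only if $(\Lambda,\sigma)$ has a certificate.

*Proof:* By convex duality, recovery yields a vector $h$ with $h|_\Lambda=\sigma$ and $\|\Phi^*h\|_\infty\le1$. If the atoms in $\Lambda$ are dependent, both events confine $\sigma$ to a proper subspace, so both are null. Otherwise, define

$$g(\sigma)=\min_{h|_\Lambda=\sigma}\ \max_{\omega\notin\Lambda}|h(\omega)|
=\max\{-\operatorname{Re}\langle z_\Lambda,\sigma\rangle:\ \Phi z=0,\ \|z_{\Omega\setminus\Lambda}\|_1\le1\},$$

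where the second equality is again duality. A certificate exists exactly when $g<1$, and recovery requires $g\le1$.

The set $\{g=1\}$ is semialgebraic, so almost all of its points are interior to it in the torus. Let $\sigma$ be an interior point, and let $z$ attain the maximum. The function $-\operatorname{Re}\langle z_\Lambda,\cdot\rangle$ then has a local maximum on the torus at $\sigma$. Hence the numbers $z_\lambda\bar\sigma_\lambda$ are real, and their sum is $-1$. If $b$ has support $\Lambda$ and signs $\sigma$, it follows that $\|b+tz\|_1\le\|b\|_1$ for small $t>0$. Thus $b$ is not recovered. ■

Consequently, $P_m$ is the probability that Basis Pursuit recovers a vector with a uniformly random support of size $m$ and independent uniform phases, whatever its nonzero magnitudes may be.

## III. The Two-Thirds Law

*Theorem 4:* Fix $1\le m\le d$.

1) If $m\le2d/3$, there are dictionaries of every sufficiently large size $N$ for which $P_m\ge m!/m^m-o(1)$ as $N\to\infty$. Their atoms can be taken real.
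2) If $m>2d/3$, every dictionary of $N$ atoms in $\mathbb C^d$ satisfies $P_m\le CN^{-c}$, where $C,c>0$ depend only on $d$.

The threshold has a heuristic explanation. On a smooth curve of atoms, a certificate must meet three real conditions at each active atom: two for its value and one for the derivative of its modulus. It has $2d$ real parameters. This count cannot serve as a proof, because it applies equally to fixed phases, where its conclusion is false (Proposition 7).

*Proof of Part 1:* In $\mathbb C^3$, take two families of atoms,

$$(\cos t,\,0,\,\sin t)\qquad\text{and}\qquad(0,\,\cos u,\,\sin u),$$

where $t$ and $u$ range over finite subsets of a small interval $(0,\delta)$. Select one atom from each family, with phases $\sigma_1$ and $\sigma_2=\mathrm e^{\mathrm i\theta}\sigma_1$. Seek $h=(h_1,h_2,h_3)$ of the form

$$\begin{aligned}
(h_1,h_3)&=\sigma_1(\cos t-\mathrm i\alpha\sin t,\ \sin t+\mathrm i\alpha\cos t),\\
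(h_2,h_3)&=\sigma_2(\cos u-\mathrm i\beta\sin u,\ \sin u+\mathrm i\beta\cos u).
\end{aligned}$$

The two expressions for $h_3$ agree when

$$\alpha=\frac{\sin u-\cos\theta\sin t}{\sin\theta\cos t},\qquad
\beta=\frac{\cos\theta\sin u-\sin t}{\sin\theta\cos u}.$$

At the atom with parameter $t'$, this vector takes the value $\sigma_1[\cos(t'-t)+\mathrm i\alpha\sin(t'-t)]$. The second family behaves in the same way. Thus $h$ is a certificate when $|\alpha|,|\beta|<1$, which holds if $|\sin\theta|>2\tan\delta$.

Form the orthogonal sum of $\lfloor m/2\rfloor$ such blocks. If $m$ is odd, add a block $\mathbb C^2$ with one family $(\cos t,\sin t)$, in which each atom is certified by a multiple of itself. This uses $\lceil3m/2\rceil\le d$ dimensions. Fill the remaining dimensions with orthonormal atoms.

Give the $m$ families nearly equal sizes, and let $\delta\to0$ as $N\to\infty$. A random support contains one atom from each family with probability $m!/m^m-o(1)$. Every such support has $p(\Lambda)=1-o(1)$. ■

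For Part 2, put $k=d-m$, so that the hypothesis reads $m>2k$. The case $k=0$ follows from Theorem 9, whose proof is independent of this section. Until Part 2 is proved, we assume that $m>2k\ge2$.

Two lemmas are needed. Call a subspace $Z\subset\mathbb C^m$ *balanced* if its orthogonal projector has constant diagonal. Call a complex-linear map $A:Z\to\mathbb C^m$ *trivial* if $Az=\mathrm i\Gamma z$ for some real diagonal matrix $\Gamma$. To each $x\in\mathbb C^m$, attach the following $m+1$ real-linear forms on $Z$:

$$z\mapsto\operatorname{Im}(x_j\bar z_j)\quad(j=1,\dots,m),\qquad z\mapsto\operatorname{Re}\langle x,Az\rangle. \tag{1}$$

*Lemma 5:* If $Z$ is balanced of dimension $m-k$ and $A$ is nontrivial, then the forms (1) are linearly independent for some $x\in\mathbb T^m$.

*Proof:* For $J\subset\{1,\dots,m\}$, let $Z_J$ and $R_J$ consist of the vectors in $Z$ and in $R=Z^\perp$ that are supported in $J$. The projectors onto these subspaces are dominated by those onto $Z$ and $R$. Summing the diagonal entries indexed by $J$ gives

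$$\dim Z_J\le|J|\,\frac{m-k}m,\qquad \dim R_J\le|J|\,\frac km. \tag{2}$$

Let $O\subset\mathbb T^m$ be the open set on which the first $m$ forms are independent. It is invariant under changes of sign of the coordinates. If $x\notin O$, some nonzero real vector $r$ satisfies $\operatorname{Im}\sum_j r_jx_j\bar z_j=0$ on $Z$. Since $Z$ is a complex subspace, $(r_jx_j)_j$ belongs to $R$.

Let $J$ be the support of $r$. Up to signs, $x_J$ is then the signum of a vector in $R_J$. By (2), the real dimension of $R_J$ is less than $|J|$. Such points $x$ form a null set, so $O$ is nonempty.

Next, consider the pairs $(x,z)\in O\times Z$ for which every $x_j\bar z_j$ is real. They form a vector bundle over $O$ of total real dimension $m+(m-2k)$. By (2), the pairs in which $z$ has support $J$ have dimension at most

$$(m-|J|)+2\dim Z_J\le m+\frac{|J|}m(m-2k).$$

This is smaller than the total dimension unless $|J|=m$. Therefore some $z^0\in Z$ has no zero entry and satisfies $\operatorname{sgn}z^0\in O$.

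Suppose that the lemma fails. On $O$, the last form is then a combination of the first $m$. For $z\in Z$ near $z^0$, take $x=\operatorname{sgn}z$. The first $m$ forms vanish at $z$, so the last one does too:

$$\sum_{j=1}^m\frac{\operatorname{Re}\big(\bar z_j\,(Az)_j\big)}{|z_j|}=0. \tag{3}$$

By (2), $R_J=\{0\}$ when $|J|\le2$. The coordinates $z_j$ are thus nonzero, pairwise nonproportional linear forms on $Z$. It follows that the $|z_j|^2$ are pairwise nonproportional irreducible real polynomials. No nonempty product of distinct ones is a square, so their square roots are linearly independent over the real rational functions on $Z$.

Every numerator in (3) must therefore vanish. Near $z^0$, each holomorphic function $(Az)_j/z_j$ has zero real part, so it is an imaginary constant. This makes $A$ trivial, a contradiction. ■

The second lemma concerns $m$ pairs of nearly identical atoms. It says that few phase vectors can be certified on all $2^m$ supports that take one atom from each pair.

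*Lemma 6:* Let $W\subset\mathbb C^m\times\mathbb C^m$ be a subspace of dimension at most $m+k$, with elements written $u=(u^+,u^-)$, and let $0<\varepsilon\le1$. Call $\sigma\in\mathbb T^m$ *good* if, for each $e\in\{+,-\}^m$, some $u\in W$ satisfies

$$u_j^{e_j}=\sigma_j,\qquad |u_j^{-e_j}|<1,\qquad|u_j^+-u_j^-|<\varepsilon\qquad\text{for all }j. \tag{4}$$

The good set has measure at most $C\varepsilon^c$, where $C,c>0$ depend only on $m$ and $k$.

*Proof:* We first reduce to a generic subspace. We may assume that $\dim W=m+k$ and that the good set has positive measure. Each map $u\mapsto(u_j^{e_j})_j$ then carries $W$ onto $\mathbb C^m$. Since the inequalities in (4) are strict, each good point remains good for all subspaces sufficiently near $W$. By Fatou's lemma, it suffices to prove the bound for a dense set of subspaces.

Put $x=(u^++u^-)/2$ and $y=(u^+-u^-)/2$. A generic $W$ has the form

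$$W=\{(x,y):\ y-Bx\in Z^\perp\},\qquad\dim Z=m-k,$$

where all maximal minors of a basis matrix $G$ for $Z$ are nonzero and $A=B^*|_Z$ is nontrivial. The last property is generic because the trivial maps have real dimension at most $m<2m(m-k)$.

Fix a good $\sigma$, and let $u^{(e)}$ satisfy (4). For $t\in[-1,1]^m$, form the convex combination

$$u(t)=\sum_e\ \prod_{j=1}^m\frac{1+e_jt_j}2\ u^{(e)} .$$

The function $|u_j^+|^2-|u_j^-|^2=4\operatorname{Re}(y_j\bar x_j)$ is positive on the face $t_j=1$ and negative on the face $t_j=-1$. By the Poincaré–Miranda theorem, these $m$ functions have a common zero.

At that zero, $|x_j-\sigma_j|<\varepsilon/2$, so $x_j\ne0$ and $y_j=\mathrm i\gamma_jx_j$ with $\gamma_j$ real. For every $z\in Z$,

$$\operatorname{Re}\langle x,Az\rangle=\operatorname{Re}\langle y,z\rangle=-\sum_j\gamma_j\operatorname{Im}(x_j\bar z_j).$$

Thus *every good point lies within $\varepsilon$, in each coordinate, of a point $x$ at which the forms (1) are dependent.*

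We now normalize $(Z,A)$. Three operations preserve both nontriviality and the set of $x$ at which the forms are dependent:

- replacing $(Z,A)$ by $(DZ,AD^{-1})$, where $D$ is positive diagonal;
- adding a trivial map to $A$;
- multiplying $A$ by a positive number.

The first operation can make $Z$ balanced, by the scaling argument of Barthe [12] and Forster [13]. Indeed, the Cauchy–Binet formula gives

$$\psi(t):=\log\det\big(G^*\mathrm e^{\operatorname{diag}t}G\big)=\log\sum_{|J|=m-k}|\det G_J|^2\,\mathrm e^{\sum_{j\in J}t_j}.$$

All the minors are nonzero, so $\psi$ is coercive on the hyperplane $\sum_j t_j=0$. At its minimum there, the partial derivatives are equal. They are the diagonal entries of the projector onto $\mathrm e^{(\operatorname{diag}t)/2}Z$.

Let $\Pi$ be the projector onto the balanced subspace, and extend $A$ by zero on its complement. The other two operations give $A$ unit Frobenius norm and make it orthogonal, in the real Frobenius inner product, to every $\mathrm i\Gamma\Pi$. The pairs $(\Pi,A)$ with these properties form a compact set, and $A$ is nontrivial for each of them.

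Let $Q(x)$ be the Gram determinant of the forms (1). It is a real polynomial of degree at most $2m+2$ in $\operatorname{Re}x$ and $\operatorname{Im}x$, and its coefficients are continuous in $(\Pi,A)$. Lemma 5 and compactness give $\max_{\mathbb T^m}Q\ge c_0>0$. Compactness also gives a uniform Lipschitz bound near the torus, so $0\le Q\le C_0\varepsilon$ on the good set.

Finally, polynomials of bounded degree that do not vanish identically on the torus obey the sublevel estimate

$$\operatorname{meas}\{\sigma\in\mathbb T^m:\ |Q(\sigma)|\le\eta\max\nolimits_{\mathbb T^m}|Q|\}\le C\eta^c .$$

This follows from the Remez inequality of [14], which states that $\sup_K|q|\le(4m|K|/|E|)^n\sup_E|q|$ for a polynomial $q$ of degree $n$, a convex body $K\subset\mathbb R^m$, and a measurable $E\subset K$. To apply it, cover the torus by the charts $\sigma_j=\pm(1+\mathrm iv_j)/(1-\mathrm iv_j)$ with $v\in[-1,1]^m$, clear denominators, and use the equivalence of norms in finite dimension. Taking $\eta=C_0\varepsilon/c_0$ completes the proof. ■

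*Proof of Part 2:* Equip $\mathbb C^d$ with the norm $\|v\|=\max\{|\langle h,v\rangle|:\|\Phi^*h\|_\infty\le1\}$. The atoms lie in its unit ball. By the usual volume estimate, they can be split into $M\le(7/\varepsilon)^{2d}$ nonempty classes of diameter less than $\varepsilon$. The values of a certificate at two atoms of one class differ by less than $\varepsilon$.

Draw $\omega_1,\dots,\omega_m\in\Omega$ and $\sigma\in\mathbb T^m$ independently and uniformly. Say that the draw *succeeds* if the indices are distinct and have a certificate with $h(\omega_j)=\sigma_j$. The probability $q$ of success is at least $(m!/m^m)P_m$.

Now replace each $\omega_j$ by two independent uniform members $\omega_j^+,\omega_j^-$ of its class. Consider the $2^m$ draws $(\omega_1^{e_1},\dots,\omega_m^{e_m};\sigma)$. They all succeed with probability at least $q^{2^m}$. This is the box-counting argument of Erdős [15]: condition on $\sigma$ and on the classes, apply Cauchy–Schwarz once in each coordinate, and remove the conditioning with Jensen's inequality.

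For each $j$, the event $\omega_j^+=\omega_j^-$ has probability $M/N$. If none of these events occurs and all the draws succeed, then the $2m$ indices are distinct. In that case, $\sigma$ is good for the subspace

$$W=\big\{\big((h(\omega_j^+))_j,\ (h(\omega_j^-))_j\big):h\in\mathbb C^d\big\}.$$

Since $\sigma$ is independent of the indices, Lemma 6 yields

$$q^{2^m}\le C\varepsilon^c+m(7/\varepsilon)^{2d}/N .$$

Choose $\varepsilon=N^{-1/(4d)}$. ■

The randomness of the phases is essential. For positive coefficients, recovery can reach $m=d-2$, which exceeds $2d/3$ once $d\ge7$. Zarucha and Jung [16] show that $m+1$ complex measurements suffice for decoders that impose nonnegativity. The decoder below is (P$_1$), which imposes no such constraint.

*Proposition 7:* For $m\ge1$ and $N\ge m+2$, some dictionary of $N$ atoms in $\mathbb C^{m+2}$ recovers every nonnegative vector with $m$ nonzero entries.

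*Proof:* On $\Omega=\{1,\dots,N\}$, define $r_n(\omega)=M^{n\omega}\mathrm e^{\mathrm i\theta_n\omega}$ for $0\le n\le m$. Here $M$ will be large, $\theta_0=0$, and $\theta_n=(-1)^{n+1}\kappa(2N)^n$ for $n\ge1$, with $\kappa=(2N)^{-m-1}$.

Fix $\Lambda=\{\lambda_1<\dots<\lambda_m\}$, and set $\lambda_0=0$ and $\lambda_{m+1}=N+1$. Let $t_0=\mathrm i\mathrm e^{-\mathrm i\kappa}r_0$, and let $t_n$ be the multiple of $r_n$ with $t_n(\lambda_n)=-t_{n-1}(\lambda_n)$. Then

$$|t_n(\omega)/t_{n-1}(\omega)|=M^{\omega-\lambda_n}.$$

Seek $F=\sum_n c_nt_n$, with $c_0=1$, that vanishes on $\Lambda$. As $M\to\infty$, the equations $F(\lambda_n)/t_n(\lambda_n)=0$ tend to the nonsingular system $c_n-c_{n-1}=0$. For large $M$, the matrix $(r_n(\lambda_j))_{n,j\ge1}$ is therefore nonsingular, and the solution satisfies $c_n\to1$.

When $\lambda_n<\omega<\lambda_{n+1}$, the term $t_n$ dominates the others by a factor of at least $M$. Hence $\operatorname{sgn}F(\omega)$ tends to $(-1)^n\mathrm i\,\mathrm e^{\mathrm i\alpha}$, where

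$$\alpha=-\kappa+\sum_{l<n}\theta_l(\lambda_{l+1}-\lambda_l)+\theta_n(\omega-\lambda_n).$$

We have $|\alpha|<\pi$. Moreover, $\alpha$ has the sign $(-1)^{n+1}$, since it equals $-\kappa$ for $n=0$ and its last term dominates for $n\ge1$. Thus one large $M$ makes $\operatorname{Re}F>0$ off $\Lambda$ for every $\Lambda$. For small $\eta>0$, the function $r_0-\eta F$ equals one on $\Lambda$ and has modulus less than one elsewhere.

Take $r_0,\dots,r_m$ as columns of $\Phi^*$. Append a column with nonzero entries that equalizes the row norms, choosing its phases so that it lies outside the span of the others. After a common rescaling, $\Phi$ is a dictionary. Its atoms are nonparallel because the ratios $r_1(\omega)/r_0(\omega)$ are distinct. Theorem 2 now applies. ■

*Remark 8:* The best exponent in Part 2 is not determined here. For $2d/3<m<d$, using $d-m$ of the three-dimensional blocks together with orthonormal atoms gives $f_m\ge c'N^{2(d-m)}$ for large $N$. I do not know whether a larger order is possible.

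## IV. Bounds for Dictionaries of Any Size

For $0\le\rho<1$, define $f_{m,\rho}$ in the same way as $f_m$, but count only certificates with $|h(\omega)|\le\rho$ off the support. The margin $1-\rho$ governs the usual stability estimates [11, Sec. 4.4].

*Theorem 9:* Every dictionary in $\mathbb C^d$ satisfies $f_d=1$. Moreover, for $1\le m\le d$ and $0\le\rho<1$,

$$f_m\ge\binom dm\qquad\text{and}\qquad f_{m,\rho}\le\binom dm(1-\rho)^{-(d-m)}.$$

An orthonormal basis attains the first bound. For each $d$, $m$, and $\rho$, some dictionary has $f_{m,\rho}\ge(1-\rho^2)^{-(d-m)}$.

The proof rests on Weil's integral formula for analytic polyhedra [17], applied to the constant function. We prove the required case directly, so that no general-position hypothesis is needed.

Let $\ell_j$, $j\in J$, be finitely many nonconstant affine functions on a complex affine space of dimension $k$. Assume that their linear parts span the dual space and that no function is a unimodular multiple of another. Call $T\subset J$ a *basis* if the corresponding linear parts form one. Let $E_T$ be the set of $\tau\in\mathbb T^T$ for which the solution of $\ell_j=\tau_j$, $j\in T$, satisfies $|\ell_j|<1$ for all $j\notin T$.

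*Lemma 10 (Weil's formula):* Suppose that, at some point, the functions take values $a_j$ with $|a_j|<1$. Then

$$\sum_{T\text{ a basis}}\ \int_{E_T}\ \prod_{j\in T}\frac{\tau_j}{\tau_j-a_j}\ \mathrm d\tau=1. \tag{5}$$

*Proof:* If $J$ is itself a basis, this is Cauchy's formula. We show that adjoining one function $\ell_*$ leaves the sum unchanged. Write $w_j=\ell_j-a_j$ and $K_j=\ell_j/w_j$, including for $j=*$.

Fix an independent set $U\subset J$ of size $k-1$. For $\tau\in\mathbb T^U$, let $L$ be the complex line on which $\ell_j=\tau_j$ for $j\in U$. Two degeneracies occur only for a null set of $\tau$.

First, a function outside $U$ might be constant of modulus one on $L$. Its value has the form $c_0+\sum_U c_j\tau_j$. Such an expression has modulus one on a set of positive measure only if it has a single nonzero coefficient, which is unimodular. The hypotheses exclude this. The same argument shows that $|\ell_*|\ne1$ almost everywhere on each $E_T$.

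Second, two circles $|\ell_j|=1$ and $|\ell_l|=1$ in $L$ might coincide. Then $\ell_j=c\,\ell_l$ on $L$, where $c$ is unimodular and is fixed by the slopes. The difference $\ell_j-c\,\ell_l$ is a nonzero affine function of $\tau$, so it vanishes only on a null set.

For all other $\tau$, the region

$$G=\{x\in L:\ |\ell_j|<1\text{ for }j\in J\setminus U,\ \ |\ell_*|>1\}$$

is bounded, and its boundary consists of finitely many circular arcs. The function $w_*$ has no zero on its closure. Hence $\mathrm dw_*/(2\pi\mathrm i\,w_*)$ integrates to zero around $\partial G$.

On the arcs where $|\ell_*|=1$, which run clockwise, this form is $K_*\,\mathrm d\tau_*$, where $\mathrm d\tau_*$ denotes normalized angle. On the arcs where $|\ell_j|=1$, which run counterclockwise, the set $T=U\cup\{j\}$ is a basis. All the functions $w$ vanish at a common point, so $w_*=\sum_{l\in T}c_{T,l}w_l$ for some constants $c_{T,l}$. On these arcs the form is therefore

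$$\frac{c_{T,j}\,w_j}{w_*}\,K_j\,\mathrm d\tau_j .$$

Multiply the resulting identity by $\prod_{l\in U}K_l$, integrate over $\mathbb T^U$, and sum over $U$. The clockwise arcs give the terms of (5) for the new bases, namely those containing $*$.

On the other side, each old basis $T$ appears once for every $j\in T$, and the factors $c_{T,j}w_j/w_*$ sum to one. What remains is the integral of $\prod_{l\in T}K_l$ over $E_T\cap\{|\ell_*|>1\}$. This is exactly what the old term loses when $\ell_*$ is adjoined. ■

Put $V=\sum_T\operatorname{meas}E_T$. If all the $a_j$ vanish, (5) says that $V=1$. More generally,

$$\big(1-\max\nolimits_j|a_j|\big)^k\le V\le1. \tag{6}$$

The lower bound follows by estimating the integrand in (5). For the upper bound, identify the affine space with $\mathbb C^k$, and consider the linear forms $t$ and $t\,\ell_j(x/t)$ on $\mathbb C^{k+1}$. They vanish at the origin, so their total measure is one. By rotation invariance, the bases containing $t$ contribute exactly $V$ to that total. When $k=0$, the empty basis gives $V=1$.

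*Proof of Theorem 9:* Apply the lemma to the linear forms $h\mapsto h(\omega)$ on $\mathbb C^d$, at the origin. Dependent supports have $p(\Lambda)=0$, so the result is $f_d=1$.

Next, let $\Lambda$ be an independent set of size $m$, and suppose that $(\Lambda,\sigma)$ has a certificate $h_0$. The affine space $\{h:h|_\Lambda=\sigma\}$ has dimension $d-m$. Among the functions $h(\omega)$ with $\omega\notin\Lambda$, discard those that are constant on this space, since their moduli are already less than one.

For almost every $\sigma$, no two of the remaining functions are proportional. Indeed, the constant in a relation $h(\omega)=c\,h(\omega')$ is fixed by the linear parts. Because the atoms are not parallel, the relation then imposes a nontrivial linear equation on $\sigma$.

The lemma therefore applies at the point $h_0$. Denote the total measure by $V(\Lambda,\sigma)$, and set it to zero when there is no certificate.

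For a basis $T$ of these functions, $\tau$ belongs to $E_T$ exactly when $(\Lambda\cup T,(\sigma,\tau))$ has a certificate. Conversely, a certificate for a basis $\Lambda\cup T$ of $\mathbb C^d$ becomes a certificate for $\Lambda$ when its values on $T$ are shrunk slightly. Each basis has $\binom dm$ subsets of size $m$, so Fubini's theorem gives

$$\sum_{|\Lambda|=m}\int_{\mathbb T^\Lambda}V(\Lambda,\sigma)\,\mathrm d\sigma=\binom dm f_d=\binom dm. \tag{7}$$

By (6), the integrand is at most one, and it vanishes when no certificate exists. This proves $f_m\ge\binom dm$. The integrand is at least $(1-\rho)^{d-m}$ almost everywhere on the set counted by $f_{m,\rho}$, which proves the second bound.

For the last assertion, put $k=d-m$. Take a maximal family of unit vectors in $\mathbb C^{k+1}$ whose pairwise inner products have modulus at most $\rho$. The caps $\{x:|\langle x,\varphi\rangle|>\rho\}$ cover the unit sphere, and each has measure $(1-\rho^2)^k$. The family thus spans and has at least $(1-\rho^2)^{-k}$ members.

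Adjoin $m-1$ orthonormal atoms in new dimensions. On a support made of these atoms and one member of the family, $h=\sum_\lambda\sigma_\lambda\varphi_\lambda$ is a certificate bounded by $\rho$ for every $\sigma$. ■

Since $\binom dm/\binom Nm\le(d/N)^m$, we obtain a dimension bound with explicit constants.

*Corollary 11:* Suppose that a random support of size $m\le d$ with random phases has a certificate bounded by $\rho<1$ off the support, with probability at least $q>0$. Then

$$(d-m)\log\frac1{1-\rho}\ \ge\ m\log\frac Nd-\log\frac1q .$$

*Remark 12:* The identity $f_d=1$ says that every dictionary of $N$ atoms recovers a random $d$-term combination with the same probability, $1/\binom Nd$. It fails for real signs, where $N\ge3$ atoms in the plane give the sum $N/2$.

The identity is a translation of Weil's formula, and it has known relatives. For the $d+1$ vertices of a regular simplex, it is Rayleigh's theorem that a planar walk of $d$ random unit steps ends within distance one of its start with probability $1/(d+1)$; see [18]. Reversing the inequalities in Definition 1 gives the branched-polymer volumes of Kenyon–Winkler [19] and Mészáros–Postnikov [20], which depend only on the linear dependence pattern of the atoms. The contribution of this section is the connection with Basis Pursuit and the consequences of (7) for shorter combinations.

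## References

[1] S. S. Chen, D. L. Donoho, and M. A. Saunders, "Atomic decomposition by basis pursuit," *SIAM J. Sci. Comput.*, vol. 20, pp. 33–61, 1998.

[2] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inform. Theory*, vol. 50, pp. 1341–1344, 2004.

[3] J. A. Tropp, "Recovery of short, complex linear combinations via ℓ₁ minimization," *IEEE Trans. Inform. Theory*, vol. 51, pp. 1568–1570, 2005.

[4] D. L. Donoho, "Neighborly polytopes and sparse solutions of underdetermined linear equations," preprint, Stanford University, 2004.

[5] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, pp. 179–184, 1970.

[6] A. Barvinok and I. Novik, "A centrally symmetric version of the cyclic polytope," *Discrete Comput. Geom.*, vol. 39, pp. 76–99, 2008.

[7] E. J. Candès and J. Romberg, "Quantitative robust uncertainty principles and optimally sparse decompositions," *Found. Comput. Math.*, vol. 6, pp. 227–254, 2006.

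[8] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, pp. 1–24, 2008.

[9] A. Maleki, L. Anitori, Z. Yang, and R. G. Baraniuk, "Asymptotic analysis of complex LASSO via complex approximate message passing (CAMP)," *IEEE Trans. Inform. Theory*, vol. 59, pp. 4290–4308, 2013.

[10] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[11] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[12] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, pp. 335–361, 1998.

[13] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.*, vol. 65, pp. 612–625, 2002.

[14] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, vol. 7, pp. 345–356, 1973.

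[15] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel J. Math.*, vol. 2, pp. 183–190, 1964.

[16] H. B. Zarucha and P. Jung, "Non-negative sparse recovery at minimal sampling rate," arXiv:2409.00503.

[17] A. Weil, "L'intégrale de Cauchy et les fonctions de plusieurs variables," *Math. Ann.*, vol. 111, pp. 178–182, 1935.

[18] O. Bernardi, "Short proof of Rayleigh's theorem and extensions," arXiv:1007.4870.

[19] R. Kenyon and P. Winkler, "Branched polymers," *Amer. Math. Monthly*, vol. 116, pp. 612–628, 2009.

[20] K. Mészáros and A. Postnikov, "Branched polymers and hyperplane arrangements," arXiv:0909.4547.
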